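# What a Heterogeneous Population Is Worth under User-level Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose user $i$ holds $k_i$ samples from her own distribution. The users' distributions are drawn from an unknown meta-distribution with mean $P$, and their average $\chi^2$-divergence from $P$ is at most $\sigma^2\le1$. We determine, up to polylogarithmic factors, how many i.i.d. samples from $P$ this population can replace in *every* item-level private algorithm while keeping user-level $(\epsilon,\delta)$-differential privacy. The answer is $\epsilon\sum_i\min\{\sqrt{k_i},\sigma^{-2}\}$, where the sum omits the $\tilde\Theta(1/\epsilon)$ largest users. No concentration assumption is needed.

We also compare populations with each other, again up to polylogarithmic factors. Users with $k$ samples are as good as identically distributed ones if each is within divergence $1/k$ of $P$. If only the average divergence is bounded, large populations lose a factor $\sqrt k$, however small $\sigma>0$ is. For identically distributed users, one explicit function of the sizes decides whether a population can solve every task that another can. The results are for finite domains, $\epsilon\le1$, inverse-polynomial $\delta$, and simulated algorithms with privacy parameter $1$. The simulator is not computationally efficient.

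## 1 Introduction

Most private algorithms are designed for independent samples from one distribution. In practice, data come from people who contribute unequal amounts, follow different distributions, and need their whole contribution protected. For example, an analyst may have a private learner for i.i.d. sentences but only the message histories of a set of writers. She would like to know how many i.i.d. sentences those histories can stand in for.

Cummings, Feldman, McMillan and Talwar [CFMT22] proposed a model for this situation. User $i$ draws a distribution $\mathcal D_i$ from a meta-distribution $\mathcal D$, and then draws $k_i$ samples from $\mathcal D_i$. They posed the model for general analysis tasks and treated the mean of Bernoulli data, under a concentration assumption on $\mathcal D$. We treat all tasks that concern the population distribution $P=\mathbb E\,\mathcal D_i$. To do so, we ask when a population can privately reproduce the output distribution of an arbitrary private algorithm run on i.i.d. samples from $P$.

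Our main result is that a user with $k$ samples is worth about $\epsilon\min\{\sqrt k,\sigma^{-2}\}$ such samples, where $\sigma^2=\mathbb E\,\chi^2(\mathcal D_i\|P)$. The two terms have different causes. For statistical reasons, one user can stand in for at most $\sigma^{-2}$ samples. To supply $w$ samples without being traceable, she needs about $w^2$ of her own. Additional data therefore keep helping until $k\approx\sigma^{-4}$, whereas for the Bernoulli mean they stop helping at $k\approx\sigma^{-2}$.

**Summary of our results.** All statements hold up to polylogarithmic factors, for finite domains, $\epsilon\le 1$ and inverse-polynomial $\delta$. The simulated algorithm has privacy parameter $1$.

- **A simulator for all algorithms [Theorem 4.1].** An explicit condition on the $k_i$ and the heterogeneity suffices to simulate any item-level or user-level private algorithm for i.i.d. data. The sizes $k_i$ are protected as well.
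- **The worth of a population [Theorem 5.1, Corollary 5.2].** For item-level algorithms, and given only $\sigma\le1$, this condition is also necessary. This holds for every sequence of sizes.
- **The role of concentration [Corollary 5.3].** Let $k\le\sigma^{-2}$ and $m\ge\sigma^{-4}$, and let $\bar\sigma^2$ bound the divergence of every user. To replace $m$ identically distributed users of size $k$ in all tasks, it is necessary and sufficient to have $\frac m\epsilon\min\{\sqrt k,\,1+(k\bar\sigma^2)^{1/4}\}$ heterogeneous users of size $k$.
- **A complete invariant [Corollary 5.4].** Let the data be i.i.d. and $\epsilon=1$. One population solves all the tasks that another solves exactly when its curve $t\mapsto\sum_i\min\{k_i,\sqrt{k_it}\}$ lies above the other's. This is the sum that appears in the mean estimation bound of [CFMT22].

Optimality here means optimality for the hardest task. A particular task can be easier, and our bounds do not supersede the one-dimensional rates of [CFMT22] for small $\epsilon$.

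### 1.1 Related Work

The closest work is that of Ghazi et al. [GKK+23]. They gave a general reduction from item-level to user-level privacy that saves a factor $\sqrt k$ when all users hold $k$ samples from the same distribution. Earlier reductions [GKM21, BGH+23] need each user to hold enough data to solve the task alone. None of these covers users with different distributions. Coupling heterogeneous data directly to i.i.d. data, as in [LSA+21], requires the heterogeneity to vanish as the population grows. In our results $\sigma$ may be fixed.

Unequal sizes have been studied for discrete distributions [LSY+20], means [CFMT22, ZLS+24] and convex optimization [AAS26]. Recent optimal user-level rates for particular problems include [KMM+26, Low26].

Our proofs adapt four existing ideas:

- Lemma 4.2 uses the interleaving behind the shifted inverse mechanism [FDY22, LRSS25, SS26].
- Lemma 4.3 repairs the likelihoods of an approximately private algorithm. A repair of this kind underlies the robust McDiarmid inequality of [GKK+23]. We proceed one coordinate at a time, as in Lipschitz testing [JR13], using an observation of [CT80].
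- Lemma B.1 is a reverse hypercontractive inequality, with the usual tensorization [Bor82, MOS13].
- The lower bound is a fingerprinting, or score, argument [DSS+15, CWZ23].

We prove the versions that we need.

## 2 Model and Preliminaries

The sample space $\mathcal X$ and output space $\mathcal Y$ are finite, and no bound depends on their sizes. Each of $n$ users independently draws a distribution $\mathcal D_i\sim\mathcal D$ on $\mathcal X$, and then $k_i\ge1$ i.i.d. samples from $\mathcal D_i$. The sizes are not random. In the analysis we sort them so that $k_1\ge\dots\ge k_n$. Let $P=\mathbb E\,\mathcal D_i$.

We say that $\mathcal D$ has **type** $(\sigma,\bar\sigma)$, where $\sigma\in[0,1]$ and $\bar\sigma\in[0,\infty]$, if
$$\mathbb E\,\chi^2(\mathcal D_i\|P)\le\sigma^2\qquad\text{and}\qquad \chi^2(\mathcal D_i\|P)\le\bar\sigma^2\ \text{ almost surely}.$$
Type $(0,0)$ is i.i.d. data, and type $(\sigma,\infty)$ makes no concentration assumption. For Bernoulli users whose biases have mean $p$ and variance $\sigma_p^2$, the average divergence is $\sigma_p^2/(p(1-p))$.

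We write $\mu g$ for the integral of $g$ under $\mu$, and $H^2(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. Recall that $\mathrm{TV}^2\le H^2\le\chi^2$ and that $H^2$ is subadditive over products. We often use
$$u\le 2v+2(\sqrt u-\sqrt v)^2\qquad(u,v\ge0).\tag{1}$$
The letters $C$ and $c_0$ denote sufficiently large and sufficiently small absolute constants. The notation $\tilde O$ hides polylogarithmic factors in the numbers of users and samples and in $1/\delta$.

### 2.1 Differential Privacy

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all neighbouring datasets $S,S'$. For user-level privacy, neighbours differ in the data of one user. In our upper bound that user's size may also change. Our lower bound holds even when sizes are public. We use composition and the Laplace and Gaussian mechanisms [DR14].

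A **reference algorithm** $M$ of **shape** $(m_c,t_c)_{c\le J}$ reads $J$ classes of samples. Class $c$ consists of $m_c$ blocks of $t_c$ samples each. We put $N_c=m_ct_c$ and $N=\sum_cN_c$. Privacy of $M$ refers to changing one block. Thus an item-level algorithm has shape $(N,1)$, and an algorithm for $m$ users with $t$ samples each has shape $(m,t)$.

An algorithm **simulates** $M$ on $\mathcal D$ with error $\beta$ if its output on the users' data is within total variation distance $\beta$ of $M(X)$, where $X\sim P^N$. A **task** assigns to each $P$ a set of acceptable outputs. A simulator solves every task that $M$ solves, with success probability lower by at most $\beta$.

## 3 A Non-Private Simulator

We first describe how to produce an input for $M$ from the users' data. The procedure works with **units**. A unit is either one user or a small group of users, and it is assigned to one class. Class $c$ has a size threshold $k^{(c)}$.

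> **Algorithm 1: Pooling**
>
> 1. For each input position $j$ of class $c$, each unit of class $c$ draws an independent Poisson number with mean $\lambda_c=k^{(c)}/(4N_c)$. It tags that many of its unused samples with $j$. The tagged samples form the unit's **record**. The record is empty if the unit has fewer than $k^{(c)}$ samples, or if its Poisson numbers sum to more than $k^{(c)}$.
> 2. Given a set $Z$ of units, let **list** $j$ consist of the samples tagged $j$ in the records of $Z$.
> 3. Choose a uniform entry of each list independently, and run $M$ on these entries. If some list is empty, return a fixed element of $\mathcal Y$.

Let $B(y\mid Z)$ be the probability of output $y$, given the records and $Z$.

Suppose $Z$ contains $s$ units of a class that meet its threshold, and ignore the unlikely event that a Poisson sum is too large. Condition on the units' distributions, and let $\hat P=\frac1s\sum_i\mathcal D_i$. The lists of this class are then independent, and each consists of a Poisson number of i.i.d. draws from $\hat P$. So if no list is empty, the entries passed to $M$ are exactly i.i.d. from $\hat P$.

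**Lemma 3.1.** *If $\mathcal D_1,\dots,\mathcal D_s$ are drawn from a meta-distribution of type $(\sigma,\infty)$, then*
$$\mathbb E\,H^2(\hat P,P)\le\frac{\sigma^2}{s}\qquad\text{and}\qquad\mathbb E\,\frac1s\sum_{i}\chi^2(\mathcal D_i\|\hat P)\le4\sigma^2 .$$

The proof is in Appendix A. By the first bound, $\hat P^{N_c}$ is close to $P^{N_c}$ once $s\gg N_c\sigma^2$. The second bound will control the effect of removing one unit.

## 4 A Framework for Private Simulation

Fix a reference algorithm $M$ and parameters $\epsilon\in(0,1]$, $\delta,\beta\in(0,\frac12]$ and $(\sigma,\bar\sigma)$. Define
$$\ell=\Big\lceil2\ln\frac{enN}{\beta\delta}\Big\rceil,\qquad L=\Big\lceil\frac{CJ^2\ell^5}{\beta^3\epsilon}\Big\rceil,$$
$$\tau_c=\max\big\{1,\min\{t_c,\sqrt{t_c}/\bar\sigma\}\big\},\qquad w_c(k)=\min\{k,\sqrt{k\tau_c},\sigma^{-2}\}.$$

**Theorem 4.1.** *Algorithm 2 below is user-level $(\epsilon,\delta)$-DP, with the sizes treated as private. Suppose that $M$ is $(1,\beta/\sum_cm_c)$-DP and that*
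$$\sum_{i>L}w_c(k_i)\ \ge\ L\,N_c\qquad\text{for every class }c.\tag{2}$$
*Then Algorithm 2 simulates $M$ with error $O(\beta)$ on every meta-distribution of type $(\sigma,\bar\sigma)$.*

### 4.1 The Private Simulator

The simulator applies Algorithm 1 to a random subset $Z$ of the units. For each output $y$, it discards the probability mass that depends on the few units most responsible for $y$. Let $\mathcal K$ be the set of powers of two in $[1,2N^2]$, and put
$$T_c(k)=\frac L{8\ell}\Big(1+\frac{N_c}{w_c(k)}\Big),\qquad r=2\Big\lceil\frac2\epsilon\ln\frac2\delta\Big\rceil,\qquad q=\frac\beta r .$$

> **Algorithm 2: Private Heterogeneous Simulation**
>
> 1. For each $k\in\mathcal K$, add $\mathrm{Lap}(2|\mathcal K|/\epsilon)$ noise to the count $n(k)=|\{i:k_i\ge k\}|$. Let $k^{(c)}$ be the least $k\in\mathcal K$ whose noisy count is at least $1.5\,T_c(k)$. If there is none for some $c$, return $\perp$.
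> 2. Assign each user to a uniformly random class. If $k^{(c)}\ge2\ell$, each user of class $c$ is a unit. Otherwise split these users by index into groups of $2\ell$ and discard the remainder. Each group is then a unit holding the first sample of each member, and $k^{(c)}$ is reset to $2\ell$.
> 3. Form the records as in Algorithm 1. Let $Z$ contain each unit independently with probability $q$, and define
> $$G_j(y)=\min_{|R|\le j}\mathbb E_Z\big[\mathbf 1\{Z\cap R=\emptyset\}\,B(y\mid Z)\big],\qquad G_j(\perp)=1-\sum_{y\in\mathcal Y}G_j(y),$$
> where $R$ ranges over sets of units.
> 4. Draw $j\in\{0,\dots,r\}$ with probability $p_j\propto e^{-\epsilon|j-r/2|/2}$, and return a sample from $G_j$.

### 4.2 Analysis

Appendix B contains the full proof, which rests on three lemmas. The first says that Steps 3 and 4 are always private, and that they are accurate unless removing a single unit can make the output much less likely.

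**Lemma 4.2.** *The output of Step 4 is $(\epsilon/2,\delta)$-DP with respect to changing one record. Now fix the records. Let $\tilde B(\cdot\mid Z)$ be any sub-probability vectors on $\mathcal Y$, and put*
$$\Delta_i(Z)=\sum_y\big(\tilde B(y\mid Z)-2e^3\tilde B(y\mid Z\setminus\{i\})\big)_+ .$$
*The total variation distance between the output of Step 4 and $\mathbb E_ZB(\cdot\mid Z)$ is at most*
$$\mathbb E_Z\|B(\cdot\mid Z)-\tilde B(\cdot\mid Z)\|_1+4e^3\beta+\mathbb E_Z\min\Big\{1,\sum_{i\in Z}\Delta_i(Z)\Big\}.$$

Since $\tilde B$ appears only in the analysis, it may depend on $P$. Call a nonnegative function **smooth** if changing one block changes its value by a factor of at most $e^4$.

**Lemma 4.3.** *Let $M$ be $(1,\delta_0)$-DP with $m$ blocks in total. For every $P$ there are smooth functions $g_y$ on $\mathrm{supp}(P)^N$ with $\sum_yg_y\le1$ and*
$$\mathbb E_{X\sim P^N}\sum_y|g_y(X)-M(y\mid X)|\le4m\delta_0 .$$

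The third lemma is the main step. Removing a unit from the lists has two effects. It tilts all lists away from that unit's distribution, which we control on average over units using only $\sigma$. It also adds independent noise to the lists. We control the noise with high probability, and this is where $\bar\sigma$ enters.

**Lemma 4.4.** *Consider one class with $N=mt$ positions, and let $\tau=\max\{1,\min\{t,\sqrt t/\bar\sigma\}\}$. Let $s$ units draw their distributions from a meta-distribution of type $(\sigma,\bar\sigma)$. Each unit puts an independent $\mathrm{Poisson}(\lambda)$ number of fresh samples in each list. Let $\nu$ be the product of the uniform distributions on the lists, and let $\nu^{-i}$ be the same product without the entries of unit $i$. Either is the zero measure if one of its lists is empty.*

*Let $g_y$ be smooth functions on $\mathrm{supp}(P)^N$ with $\sum_yg_y\le1$. If $\ell\ge2$ and*
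$$s\ge C\ell,\qquad s\lambda\ge C\ell^2,\qquad s^2\lambda\tau\ge C\ell N,\tag{3}$$
*then*
$$\mathbb E\min\Big\{1,\sum_{i=1}^s\sum_y(\nu g_y-2e^3\nu^{-i}g_y)_+\Big\}=O\Big(\frac{\ell N\sigma^2}{s}+sNe^{-\ell}\Big).$$

## 5 Near Optimality and Lower Bounds

### 5.1 A Lower Bound for Every Sequence of Sizes

**Theorem 5.1.** *Let $m,t\in\mathbb N$, $N=mt$ and $\sigma\in[0,1]$, and put $\tau^*=\max\{1,\min\{t,\sigma^{-2}/\sqrt m\}\}$. There is a task with the following properties.*

1. *For every $\delta_0\in(0,\frac12]$, a $(1,\delta_0)$-DP reference algorithm of shape $(O(m\sqrt{\ln(1/\delta_0)}),\,t)$ solves it with probability $0.99$.*
2. *Let $\epsilon\le1$ and $\delta\le\epsilon/(100\sqrt m)$. Suppose a user-level $(\epsilon,\delta)$-DP algorithm for sizes $k_1\ge\dots\ge k_n$ solves it with probability $3/4$ on every meta-distribution of type $(\sigma,\sqrt N\sigma^2)$. Then*
$$\epsilon\sum_{i>1/(100\epsilon)}\min\{k_i,\sqrt{k_i\tau^*},\sigma^{-2}\}\ \ge\ c_0N .$$

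Proving each of the three terms with a separate task would not be enough, because a population could use its small users for one task and its large users for another. We use a single task in which rare users carry a weak, high-dimensional signal. A population with few large users is unlikely to have many rare ones among them. Its small users include more of the rare ones, but a fingerprinting argument limits what they can reveal. The proofs for this section are in Appendix C.

Taking blocks of size one in Theorems 4.1 and 5.1 gives our main result.

**Corollary 5.2.** *Fix a small constant $\beta$. Let $\epsilon,\sigma\le1$ and $0<\delta\le\epsilon/(100\sqrt N)$, and consider meta-distributions of type $(\sigma,\infty)$. Put*
$$\mathcal W(a)=\epsilon\sum_{i>a}\min\{\sqrt{k_i},\sigma^{-2}\}.$$

1. *There is $\Lambda=O(\ln^5(nN/\delta))$ such that, if $\mathcal W(\Lambda/\epsilon)\ge\Lambda N$, the population can simulate every item-level $(1,\beta/N)$-DP algorithm on $N$ samples, with error $O(\beta)$ and user-level $(\epsilon,\delta)$-DP.*
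2. *If $\mathcal W(1/(100\epsilon))<c_0N$, then for some $N'=O(N\sqrt{\ln 2N})$ there is an item-level $(1,\beta/N')$-DP algorithm on $N'$ samples that the population cannot simulate with error $1/5$ and user-level $(\epsilon,\delta)$-DP.*

### 5.2 Comparing Populations

A concentration assumption is unnecessary in Corollary 5.2. It matters a great deal when the reference algorithm is itself designed for users with many samples.

**Corollary 5.3.** *Fix a small constant $\beta$. Let $0<\sigma\le1$, $\bar\sigma\in[\sigma,\infty]$, $k\le\sigma^{-2}$, $m\ge\sigma^{-4}$, $\epsilon\le 1$ and $0<\delta\le\epsilon/(100\sqrt m)$. Put*
$$\Gamma=\min\big\{\sqrt k,\ \max\{1,(k\bar\sigma^2)^{1/4}\}\big\}.$$
*Consider users of size $k$ and type $(\sigma,\bar\sigma)$ under $(\epsilon,\delta)$-DP. Then $\tilde O(m\Gamma/\epsilon)$ users suffice to simulate every $(1,\beta/m)$-DP algorithm of shape $(m,k)$ with error $O(\beta)$. Conversely, some task that $\tilde O(m)$ identically distributed users of size $k$ solve with privacy parameter $1$ requires $\Omega(m\Gamma/\epsilon)$ users.*

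For a sequence of sizes $\mathbf k$, let $|\mathbf k|=\sum_ik_i$, let $\Lambda\mathbf k$ be the population with $\Lambda$ users for each entry of $\mathbf k$, and define
$$F^\sigma_{\mathbf k}(t)=\sum_i\min\{k_i,\sqrt{k_it},\sigma^{-2}\}.$$

**Corollary 5.4.** *Let $\mathbf k,\mathbf k'$ be sequences of sizes and let $0<\delta\le c_0/\sqrt{|\mathbf k'|}$. There is $\Lambda$, polylogarithmic in $|\mathbf k||\mathbf k'|/\delta$, for which the following hold.*

1. *Suppose $F^\sigma_{\mathbf k}(t)\ge F^0_{\mathbf k'}(t)$ for all $t\ge1$. Then, on meta-distributions of type $(\sigma,\sigma)$, the population $\Lambda\mathbf k$ can simulate every $(1,c_0/|\mathbf k'|)$-DP algorithm for identically distributed users of sizes $\mathbf k'$, with error $0.01$ and $(1,\delta)$-DP.*
2. *Suppose that, on i.i.d. data and under $(1,\delta)$-DP, $\mathbf k$ solves with probability $3/4$ every task that $\Lambda\mathbf k'$ solves with probability $0.9$. Then $F^0_{\mathbf k}(t)\ge F^0_{\mathbf k'}(t)$ for all $t\ge1$.*

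In particular, take $\mathbf k=\mathbf k'$ with all sizes at most $\sigma^{-2}$. Then heterogeneity of type $(\sigma,\sigma)$ costs only a polylogarithmic factor in the number of users, for every task.

We do not prove that (2) is necessary in all regimes. For example, when $\bar\sigma=\infty$, $t>1$ and $m<\sigma^{-4}$, the quantities $\tau$ and $\tau^*$ differ. We also have no general converse to part 1 of Corollary 5.4 when some sizes exceed $\sigma^{-2}$.

## A Proofs from Section 3

**Proof of Lemma 3.1.** Let $v(x)=\mathrm{Var}(\mathcal D_i(x))$, so that $\sum_xv(x)/P(x)\le\sigma^2$. Then $\mathbb E\,\chi^2(\hat P\|P)\le\sigma^2/s$, which gives the first bound.

For the second, fix $x$ and let $Q=\frac1s\sum_i(\mathcal D_i(x)-\hat P(x))^2/\hat P(x)$, with $0/0=0$.

- If $\hat P(x)\ge P(x)/2$, then $Q\le\frac2s\sum_i(\mathcal D_i(x)-P(x))^2/P(x)$. The right side has mean $2v(x)/P(x)$.
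- Otherwise $Q\le\frac1s\sum_i\mathcal D_i(x)^2/\hat P(x)\le s\hat P(x)\le sP(x)/2$. By Chebyshev's inequality, this case has probability at most $4v(x)/(sP(x)^2)$.

Hence $\mathbb EQ\le4v(x)/P(x)$. Sum over $x$. ∎

## B Proofs from Section 4

### B.1 Proof of Lemma 4.2

Let $G$ and $G'$ come from records that differ only at unit $i$. If $i\in R$, the expectation in the definition of $G_j$ does not involve record $i$. Adding $i$ to a minimizing set therefore gives $G_{j+1}(y)\le G'_j(y)$ for $y\in\mathcal Y$. The same holds with $G$ and $G'$ exchanged, so $G_j(\perp)\le G'_{j+1}(\perp)$.

Consecutive weights $p_j$ differ by a factor of at most $e^{\epsilon/2}$, and $p_0=p_r\le\delta/2$. Shift the index down for outputs in $\mathcal Y$ and up for $\perp$. For every event $E$, this gives
$$\sum_jp_jG_j(E)\le e^{\epsilon/2}\sum_jp_jG_j'(E)+p_0+p_r .$$

For accuracy, note that $G_0=\mathbb E_ZB(\cdot\mid Z)$ and that $G_j(y)$ is nonincreasing in $j$. So the distance is at most
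$$G_r(\perp)=\mathbb E_Z\sum_y\mathbf 1\{Z\cap R_y\ne\emptyset\}B(y\mid Z),$$
where $R_y$ attains the minimum in $G_r(y)$. Replacing $B$ by $\tilde B$ costs at most $\mathbb E_Z\|B-\tilde B\|_1$. For each $Z$, the resulting sum is at most $1$. It is also at most
$$\sum_{i\in Z}\Delta_i(Z)+2e^3\sum_y\sum_{i\in R_y}\mathbf 1\{i\in Z\}\tilde B(y\mid Z\setminus\{i\}).$$
Finally,
$$\mathbb E_Z\big[\mathbf 1\{i\in Z\}\tilde B(y\mid Z\setminus\{i\})\big]=\tfrac q{1-q}\,\mathbb E_Z\big[\mathbf 1\{i\notin Z\}\tilde B(y\mid Z)\big]\le2q\,\mathbb E_Z\tilde B(y\mid Z).$$
So the second term has mean at most $4e^3qr=4e^3\beta$. ∎

### B.2 Proof of Lemma 4.3

*One block.* Let $u\ge0$ be a function on a finite probability space of full support. The function
$$\Phi_u(\theta)=\mathbb E(u-e^2\theta)_+-\mathbb E(\theta-u)_+$$
is continuous and nonincreasing in $\theta\ge0$. It starts nonnegative and tends to $-\infty$. Let $\theta(u)$ be its least zero, and let $\Pi u$ be $u$ clipped to $[\theta(u),e^2\theta(u)]$.

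The operator $\Pi$ preserves means and is positively homogeneous. It is also monotone, because $\Phi_u$, and hence $\theta(u)$, is nondecreasing in $u$. For any $b>0$ it follows that
$$\mathbb E(\Pi u-b\,\Pi v)_+\le\mathbb E\big[\Pi(\max\{u,bv\})-\Pi(bv)\big]=\mathbb E(u-bv)_+ .\tag{4}$$

Let $V(u)=\mathbb E(u(\xi)-e\,u(\xi'))_+$ for independent $\xi,\xi'$. With $\theta=\theta(u)$ we have
$$\mathbb E|\Pi u-u|=2\,\mathbb E(u-e^2\theta)_+=2\,\mathbb E(\theta-u)_+.$$
If $\theta\ge\mathbb Eu/e$, the middle expression is at most $2\,\mathbb E(u-e\,\mathbb Eu)_+$. Otherwise the last one is at most $2\,\mathbb E(\mathbb Eu-eu)_+$. In both cases Jensen's inequality gives $\mathbb E|\Pi u-u|\le2V(u)$.

*All blocks.* Let $\Pi_j$ act on block $j$. Let $V_j(f)$ be $V$ computed in block $j$ and averaged over the other blocks. Privacy gives $\sum_yV_j(M(y\mid\cdot))\le\delta_0$.

Let $i\neq j$. By (4) with $b=e$, the operator $\Pi_i$ does not increase $V_j$. By (4) with $b=e^2$, it preserves the property of changing by a factor of at most $e^2$ in block $j$. Thus $f_y=\Pi_m\cdots\Pi_1M(y\mid\cdot)$ has this property in every block, and $\mathbb E\sum_y|f_y-M(y\mid\cdot)|\le2m\delta_0$.

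Put $g_y=f_y/\max\{1,\sum_{y'}f_{y'}\}$. These functions are smooth and sum to at most $1$. Moreover,
$$\sum_y|g_y-f_y|=\Big(\sum_yf_y-1\Big)_+\le\sum_y|f_y-M(y\mid\cdot)|.\qquad∎$$

### B.3 Proof of Lemma 4.4

Write $\|U\|_a=(\mathbb EU^a)^{1/a}$ for a positive random variable $U$, and $\mathrm{osc}(h)=\max h-\min h$.

**Lemma B.1.** *There is an absolute constant $C_0$ with the following property. Let $\ell\ge2$, and let $\omega_1,\dots,\omega_N$ be independent random probability vectors on finite sets, with means $\mu_j$. Suppose that $\|\omega_j-\mu_j\|_1\le4/\ell$ always, and that for all $h$,*
$$\mathrm{Var}(\omega_jh)\le\rho\,\mathrm{Var}_{\mu_j}(h)+\kappa_j\,\mathrm{osc}(h)^2.$$
*Suppose also that $\alpha:=C_0\ell\rho\le\frac12$. Let $\omega=\bigotimes_j\omega_j$ and $\mu=\bigotimes_j\mu_j$. If $g>0$ changes by a factor of at most $e^4$ in each coordinate, then*
$$\|\omega g\|_{-\ell}\ \ge\ e^{-C_0\ell\sum_j\kappa_j}\,(\mu g^{1-\alpha})^{1/(1-\alpha)} .$$

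*Proof.* First let $N=1$. Put $A=e^4$ and normalize so that $\mu g=1$. Then $g$ takes values in $[1/A,A]$. Let $v=\mathrm{Var}_\mu(g)$ and $U=\omega g-1$. We have $\mathbb EU=0$, $|U|\le4A/\ell$ and $1+U\ge1/A$.

For $z$ between $0$ and $U$ we have $(1+z)^{-1}\le1+4A^2/\ell$, so $(1+z)^{-\ell-2}$ is bounded by an absolute constant. Taylor's theorem gives $(1+U)^{-\ell}\le1-\ell U+C_1\ell^2U^2$ for an absolute constant $C_1$. Hence
$$\ln\|\omega g\|_{-\ell}\ge-C_1\ell(\rho v+A^2\kappa_1).$$
On $[1/A,A]$, Taylor's theorem also gives
$$z^{1-\alpha}\le1+(1-\alpha)(z-1)-\frac{\alpha(1-\alpha)}{2A^2}(z-1)^2 .$$
So $\ln(\mu g^{1-\alpha})^{1/(1-\alpha)}\le-\alpha v/(2A^2)$, and the claim follows with $C_0=2A^2C_1$.

For $N>1$, let $a=1-\alpha$ and $h(x)=(\omega_1\otimes\dots\otimes\omega_{N-1})\,g(\cdot,x)$. The random function $h$ is independent of $\omega_N$, and $\max h\le e^4\min h$. Apply the case $N=1$ conditionally on $h$. Then apply the reverse Minkowski inequality, which says that $\|\cdot\|_{-\ell/a}$ is superadditive on positive variables. This gives
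$$\|\omega g\|_{-\ell}^a\ \ge\ e^{-aC_0\ell\kappa_N}\Big\|\sum_x\mu_N(x)h(x)^a\Big\|_{-\ell/a}\ \ge\ e^{-aC_0\ell\kappa_N}\sum_x\mu_N(x)\|h(x)\|_{-\ell}^a .$$
Now use induction on each $g(\cdot,x)$. ∎

We turn to Lemma 4.4. Let $\mathcal F$ be the information consisting of $\mathcal D_1,\dots,\mathcal D_s$ and the lists, in random order and without the owners of their entries. Given the $\mathcal D_i$, list $j$ has $b_j\sim\mathrm{Poisson}(s\lambda)$ entries, drawn i.i.d. from $\hat P$. Given $\mathcal F$, owners are independent, and an entry with value $x$ belongs to unit $i$ with probability
$$\pi_i(x)=\frac{\mathcal D_i(x)}{s\hat P(x)} .$$
Put $u=4t/\tau\ge4$. Define
$$v_{ij}=\frac1{b_j}\sum_{x\in\text{list }j}\Big(\pi_i(x)-\frac1s\Big)^2,\qquad z_{ij}=\sum_{x\in\text{list }j}\Big(\pi_i(x)-\frac us\Big)_+,$$
with $v_{ij}=0$ for an empty list.

**Step 1: good events.** Let $\mathcal G$ be the event, determined by $\mathcal F$, that

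- (a) $H^2(\hat P,P)\le1/N$;
- (b) $b_j\ge s\lambda/2$ for all $j$;
- (c) $\sum_{i,j}v_{ij}\le1/(24C_0\ell)$;
- (d) $\sum_jz_{ij}\le10N\lambda/\tau+\ell$ for all $i$.

By Lemma 3.1, (a) fails with probability at most $N\sigma^2/s$. By a Chernoff bound, (b) fails with probability at most $Ne^{-\ell}$. Given the $\mathcal D_i$, the mean of $v_{ij}$ is at most $\chi^2(\mathcal D_i\|\hat P)/s^2$. Lemma 3.1 therefore gives
$$\mathbb E\sum_{i,j}v_{ij}\le4N\sigma^2/s,\tag{5}$$
so (c) fails with probability $O(\ell N\sigma^2/s)$.

For (d), let $e_i=\sum_x(\mathcal D_i(x)-u\hat P(x))_+$. We claim that (a) implies $e_i\le5/\tau$. This is trivial if $\tau=1$. Otherwise $\bar\sigma^2\le t/\tau^2$. Using $(z-a)_+\le z^2/(4a)$ with $a=u/2-1\ge u/4$, and then (1), we get
$$e_i\le\sum_x\Big(\mathcal D_i(x)-\frac u2P(x)\Big)_++\frac u2\sum_x\big(P(x)-2\hat P(x)\big)_+\le\frac{\bar\sigma^2}u+\frac uN\le\frac5\tau .$$
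Given the $\mathcal D_i$, the sum $Y=\sum_jz_{ij}$ is compound Poisson with jumps in $[0,1]$ and mean $N\lambda e_i$. Hence $\mathbb Ee^Y\le e^{2N\lambda e_i}$. So when (a) holds, (d) fails with probability at most $se^{-\ell}$.

Let $\mathcal O$ be the event that no unit owns more than $s\lambda/(2\ell)$ entries of any list. By (3), it fails with probability at most $sN\exp(2\lambda-s\lambda/(2\ell))\le sNe^{-\ell}$.

**Step 2: removing a unit from one list.** Condition on $\mathcal F$, assume $\mathcal G$, and fix $i$ and $j$. Write $b=b_j$. For an entry $a$, let $\zeta_a$ indicate that unit $i$ owns it, and let $\pi_a=\mathbb E\zeta_a$. Put $D=\sum_a\zeta_a$.

Let $\nu_j$ be uniform on the entries. If $D\le b/\ell$, let $\omega_j$ be uniform on the entries not owned by $i$. Otherwise let $\omega_j=\nu_j$. Put $\mu_j=\mathbb E\omega_j$. Since $\|\omega_j-\nu_j\|_1\le2/\ell$, we have $\|\omega_j-\mu_j\|_1\le4/\ell$. On $\mathcal O$, the product $\omega=\bigotimes_j\omega_j$ equals $\nu^{-i}$.

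For entries $a\neq a'$, the difference $\omega_j(a)-\omega_j(a')$ vanishes unless unit $i$ owns exactly one of them. With $D'=1+\sum_{a''\ne a,a'}\zeta_{a''}$, this gives
$$\mu_j(a)-\mu_j(a')=(\pi_{a'}-\pi_a)\,\mathbb E\,\frac{\mathbf 1\{D'\le b/\ell\}}{b-D'} .$$
The expectation is at most $2/b$. Therefore
$$H^2(\mu_j,\nu_j)\le\chi^2(\mu_j\|\nu_j)=\frac12\sum_{a,a'}(\mu_j(a)-\mu_j(a'))^2\le4\,\mathrm{Var}_{\nu_j}(\pi)\le4v_{ij}.\tag{6}$$

Next let $h$ be a function of the entries, and put $\bar h=h-\nu_jh$. Then $|\omega_jh-\nu_jh|\le\frac2b|\sum_a\zeta_a\bar h_a|$. Using $\sum_a\bar h_a=0$ and the Cauchy–Schwarz inequality,
$$\mathrm{Var}(\omega_jh)\le\frac4{b^2}\Big[\sum_a\pi_a\bar h_a^2+\Big(\sum_a\big(\pi_a-\tfrac1s\big)\bar h_a\Big)^2\Big]\le\frac{4u}{sb}\mathrm{Var}_{\nu_j}(h)+\Big(\frac{4z_{ij}}{b^2}+4v_{ij}\Big)\mathrm{osc}(h)^2 .$$
By (1) and (6),
$$\mathrm{Var}_{\nu_j}(h)\le\nu_j(h-\mu_jh)^2\le2\,\mathrm{Var}_{\mu_j}(h)+8v_{ij}\,\mathrm{osc}(h)^2.$$
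Also $4u/(sb)\le1$, by (b) and (3). So the variance hypothesis of Lemma B.1 holds with
$$\rho=\frac{64\,t}{s^2\lambda\tau},\qquad\kappa_j=\frac{16z_{ij}}{(s\lambda)^2}+12v_{ij}.$$

**Step 3: removing a unit from all lists.** Take $C$ in (3) large relative to $C_0$. Then $\alpha=C_0\ell\rho\le1/(8m)$, and (c) and (d) give $C_0\ell\sum_j\kappa_j\le1$.

A smooth function $g_y$ is either identically zero or satisfies $\max g_y\le e^{4m}\min g_y$. In the second case,
$$(\mu g_y^{1-\alpha})^{1/(1-\alpha)}\ge\mu g_y\Big(\frac{\mu g_y}{\max g_y}\Big)^{\alpha/(1-\alpha)}\ge e^{-8\alpha m}\mu g_y\ge e^{-1}\mu g_y .$$
Lemma B.1 gives $\|\omega g_y\|_{-\ell}\ge e^{-2}\mu g_y$. By Markov's inequality, $\omega g_y<e^{-3}\mu g_y$ with probability at most $e^{-\ell}$. Thus
$$\mathbb E\sum_y(\mu g_y-e^3\omega g_y)_+\le e^{-\ell}.$$
By (1), (6) and $\sum_yg_y\le1$, we also have
$$\sum_y(\nu g_y-2\mu g_y)_+\le2H^2(\nu,\mu)\le8\sum_jv_{ij}.$$
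Combining the two bounds, on $\mathcal G$,
$$\mathbb E\Big[\mathbf 1_{\mathcal O}\sum_y(\nu g_y-2e^3\nu^{-i}g_y)_+\ \Big|\ \mathcal F\Big]\le8\sum_jv_{ij}+2e^{-\ell}.$$
Sum over $i$ and apply (5). Outside $\mathcal G\cap\mathcal O$, bound the minimum in the lemma by $1$ and use Step 1. ∎

### B.4 Proof of Theorem 4.1

**Privacy.** The vector of counts has $\ell_1$-sensitivity at most $|\mathcal K|$, so Step 1 is $(\epsilon/2,0)$-DP. Fix its output, the class assignment and the Poisson numbers. Changing one user's data, including her size, then changes at most one record. Lemma 4.2 and composition give $(\epsilon,\delta)$-DP.

**The thresholds.** Since $\sum_{i\le n}1/i\le\ell$, condition (2) gives an index $i>L$ with $i\,w_c(k_i)\ge LN_c/\ell$. Hence $i\ge4T_c(k_i)$. Let $k$ be the largest element of $\mathcal K$ that is at most $k_i$. There are two cases.

- If $k\ge k_i/2$, then $w_c(k)\ge w_c(k_i)/2$.
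- Otherwise $k\ge N^2$, and $N_c/w_c(k)\le\max\{1,N_c\sigma^2\}\le\max\{1,N_c/w_c(k_i)\}$.

In both cases $T_c(k)\le2T_c(k_i)$, so $n(k)\ge2T_c(k)$.

With probability $1-\beta$, every noise term in Step 1 has magnitude $O(\ell^2/\epsilon)\le L/(16\ell)$. In that event every class finds a threshold, and $n(k^{(c)})\ge T_c(k^{(c)})$.

Call a unit of class $c$ *eligible* if it holds at least $k^{(c)}$ samples. Resetting the threshold in Step 2 can only decrease $T_c(k^{(c)})$. By a Chernoff bound, with probability $1-Je^{-\ell}$ every class has at least $T_c(k^{(c)})/(8J\ell)$ eligible units. Let $s_c$ be the number of these that lie in $Z$. By another Chernoff bound, $r=O(\ell/\epsilon)$ and the definition of $L$, with probability $1-Je^{-\ell}$ we have
$$s_c\ \ge\ \frac{C'J\ell^2}{\beta^2}\Big(1+\frac{N_c}{w_c(k^{(c)})}\Big)\qquad\text{for all }c.\tag{7}$$
Here $C'$ can be made as large as we like by increasing $C$. These events are independent of the samples, and their failures contribute $O(\beta)$ to each bound below.

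Inequality (7) implies (3) for every class, with $\lambda_c=k^{(c)}/(4N_c)$. It also implies
$$\sum_c\frac{\ell N_c\sigma^2}{s_c}\le\beta^2.\tag{8}$$

**Accuracy of pooling.** A unit's Poisson numbers sum to more than $k^{(c)}$ with probability at most $e^{-k^{(c)}/2}\le e^{-\ell}$. At a cost of $ne^{-\ell}\le\beta$ in total variation, we may therefore assume that every eligible unit supplies as many fresh samples as it is asked for. A grouped unit holds i.i.d. samples from $P$, so a grouped class has type $(0,0)$, and in particular type $(\sigma,\bar\sigma)$.

Some list is empty with probability at most $Ne^{-\ell}\le\beta$. Otherwise, given $Z$ and the units' distributions, the input to $M$ has law $\bigotimes_c\hat P_c^{N_c}$. By Lemma 3.1 and (8),
$$\mathbb E\,\mathrm{TV}\Big(\bigotimes_c\hat P_c^{N_c},\,P^N\Big)\le\Big(\sum_c\frac{N_c\sigma^2}{s_c}\Big)^{1/2}\le\beta.\tag{9}$$
Hence $B(\cdot\mid Z)$, averaged over $Z$ and the data, is within $O(\beta)$ of the law of $M(X)$ for $X\sim P^N$.

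**Accuracy of Steps 3 and 4.** Take $g_y$ from Lemma 4.3. Let $\tilde B(y\mid Z)$ be the average of $g_y$ over uniform entries of the lists of $Z$, and let it be $0$ if a list is empty. Lemma 4.3 and (9) give $\mathbb E\|B-\tilde B\|_1=O(\beta)$.

Ineligible units have $\Delta_i=0$. For the eligible units of class $c$, condition on $Z$ and on the records of the other classes. Averaging $g_y$ over the lists of those classes leaves smooth functions of class $c$ that sum to at most $1$. These functions are independent of the data of class $c$, so Lemma 4.4 applies. Summing over classes and using (8),
$$\mathbb E\min\Big\{1,\sum_{i\in Z}\Delta_i(Z)\Big\}=O(\beta+nNe^{-\ell})=O(\beta).$$
Lemma 4.2 completes the proof. ∎

## C Proofs from Section 5

### C.1 Proof of Theorem 5.1

We prove the theorem for $m\ge10^4$, with hard instances whose divergences are at most $10^{-4}N\sigma^4$. For smaller $m$, use the task for $m=10^4$.

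**The instances.** Let $h=300\sigma^{-2}$ if this is at most $N/2$, and let $h=N$ otherwise. Put
$$d=\min\{m,\lfloor h^2\rfloor\},\qquad\tau=\max\{1,\min\{t,h/\sqrt m\}\},$$
$$\gamma=\frac\tau{2h},\qquad\eta=\frac hN,\qquad a=\frac dN,\qquad f=\frac1\tau .$$
Then $d\ge10^4$, $a\le1/t\le f$ and $\gamma\eta f=1/(2N)$. Also $h\le600\sigma^{-2}$ and $\tau\le600\tau^*$. Checking the three cases $h<\sqrt m$, $\sqrt m\le h<t\sqrt m$ and $h\ge t\sqrt m$ shows that
$$d\gamma^2\le\tfrac14,\qquad\eta f\le a,\qquad\text{and either }f=a\text{ or }d\gamma^2\ge\tfrac18 .\tag{10}$$

Let $\mathcal X=\{0\}\cup\{\pm1\}^d$. For $\theta\in[-\gamma,\gamma]^d$, let $U_\theta$ be the product distribution on $\{\pm1\}^d$ with mean $\theta$. Each user is *special* with probability $\eta$ and *ordinary* otherwise. Their distributions are, respectively,
$$P^{\rm s}_\theta=(1-f)\delta_{\{0\}}+fU_\theta\qquad\text{and}\qquad P^{\rm o}=(1-a)\delta_{\{0\}}+aU_0,$$
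where $\delta_{\{0\}}$ is the point mass at $0$. The population distribution is $P_\theta=\eta P^{\rm s}_\theta+(1-\eta)P^{\rm o}$.

If $h=N$, all users are special and the data are i.i.d. Otherwise $\eta\le\frac12$, and by (10),
$$\chi^2(P^{\rm s}_\theta\|P^{\rm o})=\frac{(f-a)^2}{a(1-a)}+\frac{f^2}a\Big(\prod_j(1+\theta_j^2)-1\Big)\le\frac{10f^2d\gamma^2}a\le\frac{3N}{h^2}.$$
Here the first term is $0$ if $f=a$, and is at most $f^2/a$ otherwise. Since $P_\theta\ge P^{\rm o}/2$, a special user has divergence at most $6(1-\eta)^2N/h^2$ from $P_\theta$, and an ordinary user at most $6\eta^2N/h^2$. The average is at most $6/h\le\sigma^2$, and the maximum is at most $10^{-4}N\sigma^4$.

**The task.** Let $\mathcal Y$ be a finite $d^{-1/2}$-net of the unit sphere in $\mathbb R^d$. If $P=P_\theta$ with $\|\theta\|_2\ge\gamma\sqrt d/4$, then $y$ is acceptable when $\langle y,\theta\rangle\ge2\gamma$. For every other $P$, all outputs are acceptable.

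**Part 1.** Take $Km$ blocks. From each, keep the first nonzero sample, or $0$ if there is none. Let $G$ be the sum of these vectors plus Gaussian noise of variance $Cd\ln(1/\delta_0)$ in each coordinate. The sum has $\ell_2$-sensitivity $2\sqrt d$, so $G$ is $(1,\delta_0)$-DP. Return the point of $\mathcal Y$ nearest to $G/\|G\|_2$.

Suppose $\|\theta\|_2\ge\gamma\sqrt d/4$. By (10), a sample is nonzero with probability $a'\in[a,2a]$. Since $a't\le2$, a block contains a nonzero sample with probability between $a't/3$ and $a't$. Thus $\mathbb EG$ is a multiple of $\theta$, with coefficient at least $KN\eta f/3=K/(6\gamma)$. So $\|\mathbb EG\|_2\ge K\sqrt d/24$. The covariance of $G$ is at most $\varsigma^2I$, where $\varsigma^2=4Kd+Cd\ln(1/\delta_0)$.

Choose $K=O(\sqrt{\ln(1/\delta_0)})$ so that $\|\mathbb EG\|_2\ge1000\varsigma$. By Chebyshev's inequality, with probability $0.99$ the vector $G-\mathbb EG$ has norm at most $15\varsigma\sqrt d$, and its component along $\theta$ has magnitude at most $15\varsigma$. In that event,
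$$\Big\langle\frac G{\|G\|_2},\theta\Big\rangle\ge\frac{\gamma\sqrt d}4\cdot\frac{985}{1000+15\sqrt d}\ge9\gamma .$$
Rounding to the net loses at most $\gamma$.

**Part 2.** Let $\Sigma=\sum_{i>1/(100\epsilon)}\min\{k_i,\sqrt{k_i\tau},h\}$. It suffices to show that $\epsilon\Sigma>N/100$. Suppose not.

Replace the data of the following users by data of ordinary users: those with $i\le1/(100\epsilon)$, and those for whom the minimum in $\Sigma$ equals $h$. Changing one user's data moves the output distribution by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. A user of the second kind needs changing only if she is special, and there are at most $\Sigma/h$ such users. So the total cost is at most $0.03+3\epsilon\eta\Sigma/h\le0.06$. We work with this modified experiment from now on.

Draw $\theta$ uniformly from $[-\gamma,\gamma]^d$. By Hoeffding's inequality, $\|\theta\|_2\ge\gamma\sqrt d/4$ with probability at least $0.99$. Let $y$ be the output, and put $W=\langle y,\theta\rangle/\gamma$ and $z=y\tanh W$. Then $W\ge2$ with probability at least $2/3$. Since $W\tanh W\ge0$ always, it follows that $\mathbb E[W\tanh W]\ge1$.

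For a special user $i$ who was not replaced, let $Q_i$ be her number of nonzero samples. Define $V_i\in\mathbb R^d$ by
$$V_{ij}=\frac{\gamma^2-\theta_j^2}{1-\theta_j^2}\sum_{x}(x_j-\theta_j),$$
where the sum runs over those samples. For all other users put $Q_i=0$ and $V_i=0$. Then $\sum_iV_{ij}$ is $\gamma^2-\theta_j^2$ times the derivative in $\theta_j$ of the log-likelihood of the users' kinds and data.

For continuously differentiable $\phi$, integration by parts gives
$$2\,\mathbb E[\theta_j\phi(\theta)]=\mathbb E[(\gamma^2-\theta_j^2)\,\partial_j\phi(\theta)].$$
Apply this to $\phi(\theta)=\mathbb E[z_j\mid\theta]$ and sum over $j$. Differentiating $\tanh W$ contributes at most $\gamma$, because $\|y\|_2=1$. Hence
$$2\gamma\ \le\ 2\gamma\,\mathbb E[W\tanh W]\ \le\ \gamma+\sum_i\mathbb E\langle z,V_i\rangle.\tag{11}$$

Fix $\theta$ and $i$. Let $z'$ be computed like $z$, after replacing user $i$ by an independent copy. Then $z'$ is independent of $V_i$, and $\|z'\|_2\le1$. Given $Q_i$, the coordinates of $V_i$ are independent and centred, with variance at most $\gamma^4Q_i$. So
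$$\mathbb E\langle z',V_i\rangle=0,\qquad\mathbb E|\langle z',V_i\rangle|\le\gamma^2\,\mathbb E\sqrt{Q_i},\qquad\mathbb E\|V_i\|_2\le\gamma^2\sqrt d\;\mathbb E\sqrt{Q_i}.$$
Condition on both datasets, and apply privacy to the positive and negative parts of $\langle z,V_i\rangle$. Since $\delta\sqrt d\le\epsilon$,
$$\mathbb E\langle z,V_i\rangle\le(e^\epsilon-1)\,\mathbb E|\langle z',V_i\rangle|+2\delta\,\mathbb E\|V_i\|_2\le4\epsilon\gamma^2\,\mathbb E\sqrt{Q_i}.$$
For a user who was not replaced,
$$\mathbb E\sqrt{Q_i}\le\eta\min\{k_if,\sqrt{k_if}\}=\eta f\min\{k_i,\sqrt{k_i\tau}\}.$$
Substituting into (11) gives $1\le4\epsilon\gamma\eta f\,\Sigma=2\epsilon\Sigma/N$. This contradicts $\epsilon\Sigma\le N/100$. ∎

### C.2 Proofs of the Corollaries

**Proof of Corollary 5.2.** Apply Theorems 4.1 and 5.1 with one class, $m=N$ and $t=1$. Then $\tau=\tau^*=1$, and $\min\{k,\sqrt k\}=\sqrt k$. For part 2, a simulator with error $1/5$ would solve the task of Theorem 5.1 with probability greater than $3/4$. ∎

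**Proof of Corollary 5.3.** In Theorem 4.1 with $t=k$ we have $\tau=k/\Gamma^2$ and $w(k)=k/\Gamma$. So (2) holds once $n\ge L(1+m\Gamma)$.

For the converse, apply Theorem 5.1 with $t=k$ and with $\sigma$ replaced by $\sigma_0$, where $\sigma_0^4=\min\{\bar\sigma^2,k\}/(mk)$. Then $\sigma_0\le\sigma$ and $\sqrt N\sigma_0^2\le\bar\sigma$, so the hard instances have type $(\sigma,\bar\sigma)$. Moreover $\tau^*=k/\Gamma^2$. Hence $\epsilon nk/\Gamma\ge c_0mk$. ∎

**Proof of Corollary 5.4.** *Part 1.* Round the sizes in $\mathbf k'$ up to powers of two, and let the algorithm ignore the extra samples. This gives a reference algorithm with $J=O(\ln 2|\mathbf k'|)$ classes, and $F^0_{\mathbf k'}(t_c)\ge N_c/2$.

With $\bar\sigma=\sigma$ we have $w_c(k)=\min\{k,\sqrt{kt_c},\sigma^{-2}\}$. Indeed, if $\tau_c<t_c$ then $\tau_c\ge\sigma^{-2}$, and both sides equal $\min\{k,\sigma^{-2}\}$. So for $\Lambda\mathbf k$, the left side of (2) is at least
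$$(\Lambda-L)F^\sigma_{\mathbf k}(t_c)\ge(\Lambda-L)N_c/2.$$
It suffices to take $\Lambda\ge3L$, with $\beta$ a small constant. A polylogarithmic $\Lambda$ satisfies this, since $L$ depends on $\Lambda$ only through its logarithm.

*Part 2.* Write $F=F^0_{\mathbf k}$ and $F'=F^0_{\mathbf k'}$. Both are nondecreasing, and $F'(t)\le\sqrt2F'(\lfloor t\rfloor)$. So it suffices to prove $F(t)\ge2F'(t)$ for integers $t$.

If $F'(t)<t$, every size in $\mathbf k'$ is below $t$. Then $F'(t)=|\mathbf k'|=F'(|\mathbf k'|)$, and we may replace $t$ by the smaller value $|\mathbf k'|$. We may therefore assume $F'(t)\ge t$.

Take the task of Theorem 5.1 with $\sigma=0$ and $m=\lceil CF'(t)/t\rceil$. Since $mt=O(F'(t))$, part 1 of that theorem and Theorem 4.1 show that $\Lambda\mathbf k'$ solves it with probability $0.9$. By assumption, $\mathbf k$ solves it with probability $3/4$. Part 2 of Theorem 5.1 then gives $F(t)\ge c_0mt\ge2F'(t)$. ∎
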